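# Conditional Coverage of Epistemic Conformal Scores under Misspecification: Sharp Oracle Inequalities in Every $L^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

EPICSCORE (Cabezas et al., 2025) passes a conformal score through a Bayesian predictive distribution function. Its conditional coverage is asymptotically correct provided that this function converges uniformly to the truth. We add a correction step and obtain a finite-sample guarantee for every i.i.d. distribution and every prior. The mean squared conditional coverage error is at most the mean squared Kolmogorov distance between model and truth, with leading constant **one**, plus a term of order $(\mathrm{KL}+\log n)/n$. In $L^p$, the leading constant is the norm of the map $Z\mapsto Z-\mathbb EZ$, and the remainder has exponent $1/\max(p,2)$. We prove that both are optimal. A single score attains these bounds for all $p$, all coverage levels and all regions in a countable family. It retains marginal validity. Under the original assumption the correction vanishes, and the original conclusion holds uniformly.

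## 1 Introduction

Conformal prediction turns a score $s(x,y)$ into a set that covers a new response with probability at least $1-\alpha$. This probability is averaged over the features. Coverage at each feature value cannot be guaranteed for all distributions by informative sets (Lei and Wasserman, 2014), so it is natural to seek help from a model.

Cabezas et al. (2025) use a Bayesian model for $S=s(X,Y)$ given $X$. Their score, EPICSCORE, is $F(s(x,y)\mid x,D)$, where $F(\cdot\mid x,D)$ is the posterior predictive CDF given a sample $D$. Let $F^*(\cdot\mid x)$ be the true conditional CDF. Their main result, Theorem 2 of that paper, says that coverage at $x$ tends to $1-\alpha$ if

$$\Delta:=\sup_{s,x}|F(s\mid x,D)-F^*(s\mid x)|\longrightarrow0\quad\text{in probability}.\tag{1}$$

They leave the weakening of (1) to future work.

Condition (1) requires a model that is correct in the limit and a posterior that is uniformly consistent. A nearly correct model does not suffice. In Section 4, an arbitrarily small contamination of a Gaussian model almost doubles the miscoverage of EPICSCORE on half of the population. We therefore correct the predictive distribution, and we determine how much of the model's error must pass into the conditional coverage.

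### 1.1 Novelty

- **No assumption on the distribution.** Theorem 2 below replaces (1) by an oracle inequality. It needs no density, smoothness, entropy or posterior consistency condition.
- **Sharp constants and rates in every $L^p$.** The constant is one for mean squared error. Theorem 4 gives the lower bounds.
- **Local guarantees.** The bound in a region $A$ involves only the model's fit within $A$ and the local sample size $nP_X(A)$. Different regions may be compared with different parameters.
- **Recovery of the original guarantee.** Under (1), the corrected score approaches EPICSCORE uniformly. Its coverage converges uniformly in $x$ and $\alpha$ (Theorem 3).

### 1.2 Relation to Other Work

Scores based on estimated CDFs appear in Chernozhukov et al. (2021) and Dheur et al. (2025). The closest finite-sample result is Theorem 2 of Laplante (2026); see also Park et al. (2026). For a given estimate with Kolmogorov error $d(x)$, it bounds the calibration-averaged coverage gap at $x$ by $d(x)+\mathbb Ed(X)$. This yields a factor 2 in every $L^p$ and lets errors elsewhere affect $x$. We compete with an entire model, which may include that estimate. Up to the sampling remainder, we obtain the optimal factor and no contribution from outside the region considered.

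Bao et al. (2026, Theorem 4.1) compare mean squared coverage error with that of the best set in a class. Their bound has an unspecified leading constant and an extra term for approximating the true coverage functions. Theorem 4(c) shows that this benchmark cannot be matched up to a constant factor in general. Min et al. (2026, Corollary 2) bound the $L^1$ error of quantile regression on $m$ features by the root excess pinball loss plus $(m\log n/n)^{1/3}$, up to constants. They assume densities bounded above and below. Ohn (2026) obtains minimax rates under Hölder assumptions, and Conrad et al. (2026) give finite-sample bounds for localized methods. To our knowledge, no earlier result gives an assumption-free oracle inequality for conditional coverage with the optimal constant for any $p>1$.

Our construction borrows several ideas. Forecasting so that a mixture of gamblers cannot profit is defensive forecasting (Vovk et al., 2005). Related online methods give group-conditional coverage (Bastani et al., 2022). Omniprediction derives guarantees for many losses from a family of tests (Gopalan et al., 2023; Kim et al., 2026). We also use:

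- the product update of Cesa-Bianchi et al. (2007);
- the specialists of Freund et al. (1997);
- a second-order online-to-batch argument, as in Wintenberger (2017);
- isotonic constraints across levels, as in Ding et al. (2025).

Theorem 2(c) has an analogue in misspecified regression (Amortila et al., 2024). Bounds that depend on prior mass alone go back to Barron (1987).

## 2 Methodology

### 2.1 Review of EPICSCORE

Fix a real-valued score $s$, trained on separate data. The model is a jointly measurable family of CDFs $F(\cdot\mid x,\theta)$, $\theta\in\Theta$, with prior $\pi$. We take these CDFs to be continuous, as they are in the three models of Cabezas et al. The true CDF $F^*$ is arbitrary.

EPICSCORE applies split conformal prediction to

$$s'(x,y)=F(s(x,y)\mid x,D),\qquad F(s\mid x,D)=\int F(s\mid x,\theta)\,\pi(d\theta\mid D).$$

Our proofs condition on $D$. Hence $F(\cdot\mid x,D)$ may be replaced by any continuous conditional CDF fitted on $D$. The model and prior used below may also depend on $D$.

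### 2.2 Our Approach

Besides $D$, take two samples of size $n\ge2$: a correction sample $D'=\{(X_t,Y_t)\}_{t\le n}$ and a calibration sample $D''$. Choose a countable family $\mathcal A$ of measurable regions that includes the whole feature space $\mathcal X$. Give the regions probabilities $\nu(A)>0$, with $\nu(\mathcal X)\ge1/2$. The choice $\mathcal A=\{\mathcal X\}$ is allowed.

With $\Phi$ the standard normal CDF, put

$$H_x(s)=(1-1/n)F(s\mid x,D)+\Phi(s)/n,\qquad U_t=H_{X_t}(s(X_t,Y_t)).$$

The map $H_x$ is an increasing homeomorphism from $[-\infty,\infty]$ to $[0,1]$. Let $\tau_k=k/n$. Under $\theta$, the cutoff $u$ has coverage error at level $\tau_k$ equal to

$$h_{\theta,k}(u,x)=F(H_x^{-1}(u)\mid x,\theta)-\tau_k.$$

Each $\theta$ will bet on this predicted error. The family $\mathcal S$ of stakes consists of the following continuous nondecreasing maps of $[-1,1]$ into itself:

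- the constants $1$ and $-1$;
- $g_p(h)=\operatorname{sgn}(h)|h|^{p-1}$, for $p\in\mathcal P=\{1+i/n:1\le i\le n^2\}$;
- $\operatorname{sgn}(h)(|h|-\zeta)_+$, for $\zeta\in\{0,1/n,\dots,1\}$.

A bet is a tuple $j=(\theta,A,k,g,\eta)$ with $1\le k<n$, $g\in\mathcal S$ and $\eta\in\{i/(4n):1\le i\le n\}$. There are at most $n^5$ triples $(k,g,\eta)$. Let $w_1$ be the product of $\pi$, $\nu$ and the uniform law on these triples.

**Algorithm 1.**

*Step I: Correct the predictive.* For $t=1,\dots,n$, do the following.

1. Let $W_t$ be the total mass of $w_t$. Put $\gamma_t=\max_{i\le t}W_i/n$ and
$$\mathcal U_t=\{u\in[0,1]^{n-1}:u_1\le\dots\le u_{n-1},\ |u_k-\tau_k|\le\gamma_t\text{ for all }k\}.$$
2. Define the total stake at level $k$ by
$$a_{t,k}(u,x)=\int_{\{j\text{ has level }k\}}\eta\,\mathbf 1_A(x)\,g(h_{\theta,k}(u,x))\,w_t(dj).$$
For each $x$, let $u_t(x)$ be the lexicographically smallest minimizer over $\mathcal U_t$ of $\sum_k\int_0^{u_k}a_{t,k}(v,x)\,dv$.
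3. Set $w_{t+1}(dj)=(1+\eta Z_t(j))\,w_t(dj)$, where
$$Z_t(j)=\mathbf 1_A(X_t)\,g\big(h_{\theta,k}(u_{t,k}(X_t),X_t)\big)\,\big(\mathbf 1\{U_t\le u_{t,k}(X_t)\}-\tau_k\big).$$

*Step II: Define the score.* Put $u_{t,0}=0$ and $u_{t,n}=1$. Give each calibration or test point its own independent seed $\xi=(T,V)$, uniform on $\{1,\dots,n\}\times(0,1)$. Set

$$s^\dagger(x,y,\xi)=\min\{\tau_k:H_x(s(x,y))\le u_{T,k}(x)\}-V/n.$$

*Step III: Calibrate.* Let $\hat t_\alpha$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score in $D''$, or $1$ if this rank exceeds $n$. Return

$$R_\alpha(x,\xi)=\{y:s^\dagger(x,y,\xi)\le\hat t_\alpha\}.$$

Step I minimizes a continuously differentiable convex function over a nonempty compact polytope. The minimizer exists, and it is measurable by the measurable maximum theorem. The final sets are sublevel sets of $s(x,\cdot)$ and are nested in $\alpha$.

#### 2.2.1 A Special Case

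Keep only one level $\tau$, the region $\mathcal X$ and the stake $g(h)=h$. Drop the constraints and take $\eta=1/(\tau(1-\tau))$. The cutoff $q$ on the original scale is then a $\tau$-quantile of the mixture $\int F(\cdot\mid x,\theta)\,w_t(d\theta)$. The update multiplies the weight of $\theta$ by $F(q\mid X_t,\theta)/\tau$ if the observation is covered, and by $(1-F(q\mid X_t,\theta))/(1-\tau)$ otherwise.

This is Bayes' rule applied to the coverage indicator. In particular, the size of an outlying score has no effect on the update.

## 3 Theory

All proofs are in Appendix A. The marginal guarantee is the standard one.

**Theorem 1.** *If the data and the test point are exchangeable, then*
$$1-\alpha\le\mathbb P(Y\in R_\alpha(X,\xi))\le1-\alpha+\frac1{n+1}.$$

From now on the data are i.i.d. Independence between the samples is also used in the proof of Cabezas et al. Define

$$\mathcal E_\alpha(x,\xi)=\mathbb P(Y\in R_\alpha(x,\xi)\mid X=x,\xi,D,D',D'')-(1-\alpha),$$
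$$d_\theta(x)=\sup_s|F(s\mid x,\theta)-F^*(s\mid x)|.$$

The error is conditional on the seed, so randomizing between sets that are too large and too small gains nothing.

Write $\|\cdot\|_{p,A}$ for the $L^p$ norm when $x\sim P_X(\cdot\mid A)$ and $\xi$ is an independent seed. We omit $A$ when $A=\mathcal X$. Let

$$C_p=\sup_Z\frac{\|Z-\mathbb EZ\|_p}{\|Z\|_p},$$

where $Z$ ranges over nonzero random variables with finitely many values. Then $1\le C_p\le2$, $C_1=2$ and $C_2=1$. For $1<p<\infty$, Franchetti (1990) and Móri (2009) give the formula

$$C_p=\max_{0\le v\le1}\big(v^{p-1}+(1-v)^{p-1}\big)^{1/p}\big(v^{1/(p-1)}+(1-v)^{1/(p-1)}\big)^{1-1/p}.$$

For example, $C_4\approx1.21$. Our proofs do not need this formula.

The constant already arises when one fixed $\theta$ supplies the predictive. A threshold $t$ then has coverage $t+Z(x)$ with $|Z|\le d_\theta$. Exact marginal calibration turns the error into $Z-\mathbb EZ$. Our main result shows that learning $\theta$ does not increase the constant.

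**Theorem 2.** *There is a universal constant $K$ with the following property. Fix any distribution of $(X,Y)$ and any $\delta\in(0,1)$. For $A\in\mathcal A$ with $P_X(A)>0$ and a probability measure $\rho$ on $\Theta$, put*

$$r=r(A,\rho)=\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\nu(A))+\log(3n/\delta)}{nP_X(A)}.$$

*With probability at least $1-\delta$, the following hold for all $\alpha\in(0,1)$, $A$ and $\rho$ simultaneously.*

*(a) For every $p\in[1,\infty)$,*
$$\|\mathcal E_\alpha\|_{p,A}\le C_p\Big(\int\|d_\theta\|_{p,A}^p\,d\rho\Big)^{1/p}+Kr^{1/(p\vee2)}.$$

*(b) The mean squared error satisfies*
$$\|\mathcal E_\alpha\|_{2,A}^2\le\int\|d_\theta\|_{2,A}^2\,d\rho+Kr.$$

*(c) If $d_\theta\le\zeta$ on $A$ for $\rho$-almost every $\theta$, then*
$$\big\|(|\mathcal E_\alpha|-2\zeta)_+\big\|_{2,A}^2\le Kr.$$

Taking $\rho$ to be the prior conditioned on a ball gives, for every $\varepsilon>0$,

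$$\sup_\alpha\|\mathcal E_\alpha\|_2^2\le\varepsilon^2+\frac Kn\Big(\log\frac1{\pi\{\|d_\theta\|_2\le\varepsilon\}}+\log\frac{6n}\delta\Big).$$

The mean squared error therefore tends to zero in probability whenever every such ball has positive prior mass. This holds whether or not the posterior is consistent.

When (1) does hold, we also obtain control at every point.

**Theorem 3.** *Conditionally on $D$, with probability at least $1-2\delta$,*

$$\sup_{x,y,\xi}|s^\dagger(x,y,\xi)-s'(x,y)|\le\frac{4(\Delta+1/n)}\delta,$$
$$\sup_{\alpha,x,\xi}|\mathcal E_\alpha(x,\xi)|\le\frac{4(\Delta+1/n)}\delta+K\sqrt{\frac{\log(3n/\delta)}n}.$$

*In particular, under (1), as $|D|,n\to\infty$,*
$$\sup_{\alpha,x}\big|\mathbb P(Y\in R_\alpha(X,\xi)\mid X=x)-(1-\alpha)\big|\to0.$$

For the lower bounds, take $s(x,y)=y$ and $\mathcal X=\{0,1,2,\dots\}$. A *threshold rule* returns $\{y:s(x,y)\le q\}$, where $q\in[-\infty,\infty]$ is a measurable function of $x$, an independent seed and $N$ observations. EPICSCORE and Algorithm 1 are threshold rules. We do not require marginal validity. Fix $\alpha$, and write

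$$a=\tfrac12\min(\alpha,1-\alpha),\qquad\mathcal R_p=\big(\mathbb E\|\mathcal E_\alpha\|_p^p\big)^{1/p}.$$

**Theorem 4.** *Let $p\in[1,\infty)$.*

*(a) Let $0<c<C_p$. For all sufficiently small $\varepsilon>0$ there is a model with two members such that, for every $N$ and every threshold rule, some distribution has $\min_\theta\|d_\theta\|_p\le\varepsilon$ and $\mathcal R_p\ge c\varepsilon$. Likewise, no threshold rule satisfies Theorem 2(c) with a factor smaller than 2.*

*(b) For every integer $1\le M\le8aN$ there is a model with $2^M$ members such that every threshold rule has*
$$\mathcal R_p\ge\frac a8\Big(\frac MN\Big)^{1/(p\vee2)}$$
*under some distribution whose conditional CDF belongs to the model.*

*(c) Let $0<\varepsilon\le a/4$. For every $N$ and every threshold rule, there is a distribution under which one of the constant cutoffs $1,2$ has coverage error at most $\varepsilon$ at every $x$, while*
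$$\mathcal R_p\ge\frac a4\Big(\frac\varepsilon{2a}\Big)^{1/p}.$$

To compare, apply Theorem 2 with $D$ empty, $N=2n$, $\delta=1/n$ and the uniform prior on $2^M$ members. It gives

$$\mathcal R_p\le C_p\min_\theta\|d_\theta\|_p+O\Big(\big((M+\log N)/N\big)^{1/(p\vee2)}\Big).$$

Thus the leading constant is optimal, and the remainder has optimal order for $\log N\le M\le8aN$. Part (c) explains the use of Kolmogorov distance. For $p>1$, a candidate with one accurate quantile cannot be matched within any constant factor, whereas a candidate with an accurate CDF can.

Finally, the seeds can be fixed in advance when the features are diffuse. We use one seed per cell, as do Noarov and Roth (2026).

**Proposition 5.** *Fix a countable measurable partition of $\mathcal X$ whose cells have probability at most $n^{-2}$. Set $V=0$ and draw $T$ once for each cell, independently. The resulting score is a fixed function of $(x,y)$. It has marginal coverage at least $1-\alpha$, and it satisfies Theorem 2 with probability at least $1-2\delta$ and a larger universal $K$.*

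## 4 Examples

**A contaminated Gaussian model.** Let $0<2\varepsilon<\alpha<1/4$ and choose $b$ with $\Phi(b)\ge1-\varepsilon$. Let $X$ be uniform on $\{0,1\}$, with

$$S\mid X=0\sim N(0,1),\qquad S\mid X=1\sim(1-\varepsilon)N(0,1)+\varepsilon N(b/\varepsilon,1).$$

Use the model $N(\theta_x,1)$ with prior $\theta\sim N(0,I_2)$. The two posterior predictives converge to $N(0,1)$ and $N(b,1)$. The EPICSCORE cutoffs therefore converge to $z$ and $b+z$, where

$$\Phi(z)+F^*(b+z\mid1)=2(1-\alpha).$$

This equation forces $\Phi(z)\ge1-2\alpha>1/2$, so $z>0$. The limiting coverage is then at least $1-2\varepsilon$ at $x=1$ and at most $1-2\alpha+2\varepsilon$ at $x=0$. The limiting mean squared error is at least $(\alpha-2\varepsilon)^2$.

For Algorithm 1, let $\rho$ be the prior conditioned on $\|\theta\|_\infty\le1/n$. Theorem 2(b) bounds the mean squared error by $\varepsilon^2/2+O_P(\log n/n)$. Since $\varepsilon$ is arbitrary, uncorrected EPICSCORE fails Theorem 2(b) for every finite leading constant.

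**Gaussian processes.** On $[0,1]^m$, use the model $N(f(x),\sigma^2)$. Let $f$ be a squared-exponential Gaussian process whose inverse length scale, raised to the power $m$, has a Gamma prior. Give $\sigma$ an independent prior with a positive continuous density on $(0,\infty)$. Put

$$\varepsilon_n=n^{-\beta/(2\beta+m)}(\log n)^{\beta(1+m)/(2\beta+m)}.$$

For $f_0\in C^\beta[0,1]^m$, van der Vaart and van Zanten (2009, Theorem 3.1) give a constant $c$ such that $\pi\{\|f-f_0\|_\infty\le c\varepsilon_n\}\ge e^{-c^2n\varepsilon_n^2}$ for large $n$.

Let $\rho$ be the prior conditioned on this event and on $|\sigma-\sigma_0|\le\varepsilon_n$. Then $\mathrm{KL}(\rho\|\pi)=O(n\varepsilon_n^2)$, and $d_{f,\sigma}\le d_{f_0,\sigma_0}+O(\varepsilon_n)$ uniformly on the conditioning event. Hence, for every distribution, every such $f_0$, every $\sigma_0>0$ and $1\le p\le2$,

$$\sup_\alpha\|\mathcal E_\alpha\|_p\le C_p\|d_{f_0,\sigma_0}\|_p+O_P(\varepsilon_n).$$

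The procedure does not use $\beta$.

## 5 Final Remarks

A Bayesian model can deliver conditional coverage without being correct and without a consistent posterior. Its Kolmogorov error passes into the coverage with the factor $C_p$, and no threshold rule can guarantee a smaller factor.

Three limitations remain. Without (1), the guarantees are norms over regions and do not cover every individual point. Fixed seeds are justified only for diffuse features. For infinite models, Algorithm 1 requires integrals against $w_t$, and we have not analyzed their numerical approximation.

## A Proofs

Condition on $D$, and let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ points of $D'$. Write $\tau=1-\alpha$ and

$$e_{t,k}(x)=F^*\big(H_x^{-1}(u_{t,k}(x))\mid x\big)-\tau_k.$$

In particular, $e_{t,0}=e_{t,n}=0$.

For fixed $A$, $\rho$ and $k$, let $\langle\cdot\rangle$ denote the average over independent $x\sim P_X(\cdot\mid A)$, $\theta\sim\rho$ and $t$ uniform on $\{1,\dots,n\}$. In Sections A.1 and A.2, $\|\cdot\|_p$ refers to this average. Abbreviate $e=e_{t,k}(x)$, $h=h_{\theta,k}(u_{t,k}(x),x)$ and $d=d_\theta(x)$. Then

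$$|e|\le1,\qquad|h|\le1,\qquad|e-h|\le d\le1.\tag{2}$$

### A.1 Three lemmas

**Lemma 6.** *Let $Q$ be the CDF of a law on $(0,1)$ with $\sup_{v\in[0,1]}|Q(v)-v|\le\gamma_t$. Then, for every $x$,*

$$\sum_{k=1}^{n-1}a_{t,k}(u_{t,k}(x),x)\,\big(Q(u_{t,k}(x))-\tau_k\big)\le0.\tag{3}$$

*Moreover, $W_t\le5n/4$ for all $t\le n+1$.*

*Proof.* Write $u=u_t(x)$ and $v_k=Q(u_k)-\tau_k$. We claim that $u-\lambda v\in\mathcal U_t$ for small $\lambda>0$. It suffices to check the active constraints.

- If $u_k=u_{k+1}$, then $v_k>v_{k+1}$.
- If $u_k=0$ or $u_k=\tau_k-\gamma_t$, then $v_k\le0$.
- If $u_k=1$ or $u_k=\tau_k+\gamma_t$, then $v_k\ge0$.

The claim follows. Since $u$ is a minimizer, the derivative of the objective in the direction $-v$ is nonnegative. This is (3).

The update gives

$$W_{t+1}-W_t=\sum_ka_{t,k}(u_{t,k}(X_t),X_t)\,\big(\mathbf 1\{U_t\le u_{t,k}(X_t)\}-\tau_k\big).\tag{4}$$

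If $\gamma_t\ge1$, apply (3) to the point mass at $U_t$ to get $W_{t+1}\le W_t$. If $\gamma_t<1$, then $W_t<n$, and $|\eta Z_t|\le1/4$ gives $W_{t+1}\le5n/4$. Since $W_1=1$, induction finishes the proof. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, for all $A,\rho,k,g,\eta$,*

$$\langle e\,g(h)\rangle\le2\eta\langle g(h)^2\rangle+12r/\eta.\tag{5}$$

*On this event, with $\epsilon=15\sqrt r$,*

$$\langle e\,g(h)\rangle\le\epsilon\|g(h)\|_2+\epsilon^2,\qquad|\langle e\rangle|\le30\sqrt r.\tag{6}$$

*Proof.* For a bet $j$ and a round $t$, put

$$\mu_t=\int_Ae\,g(h)\,dP_X,\qquad v_t=\int_Ag(h)^2\,dP_X.$$

These depend only on the first $t-1$ observations. They satisfy $\mathbb E_{t-1}Z_t=\mu_t$ and $\mathbb E_{t-1}Z_t^2\le v_t$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/4$,

$$\mathbb E_{t-1}(1+\eta Z_t)^{-1}\le\exp(-\eta\mu_t+2\eta^2v_t).$$

Define

$$\Lambda(j)=\sum_{t=1}^n(\eta\mu_t-2\eta^2v_t),\qquad L(j)=e^{\Lambda(j)}\prod_{t=1}^n(1+\eta Z_t(j))^{-1}.$$

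Then $\mathbb EL(j)\le1$. By Tonelli's theorem and Markov's inequality, $\int L\,dw_1\le2/\delta$ with probability at least $1-\delta/2$. On that event, Cauchy–Schwarz and Lemma 6 give

$$\int e^{\Lambda/2}\,dw_1\le\Big(W_{n+1}\int L\,dw_1\Big)^{1/2}\le\Big(\frac{5n}{2\delta}\Big)^{1/2}.$$

Now use the variational inequality $\int f\,d\bar\rho\le\mathrm{KL}(\bar\rho\|w_1)+\log\int e^f\,dw_1$. Take $f=\Lambda/2$, and let $\bar\rho$ be the product of $\rho$ and the point mass at $(A,k,g,\eta)$. This gives

$$\frac{nP_X(A)}2\big(\eta\langle e\,g(h)\rangle-2\eta^2\langle g(h)^2\rangle\big)\le\mathrm{KL}(\rho\|\pi)+\log\frac{n^5}{\nu(A)}+\frac12\log\frac{5n}{2\delta}\le6nP_X(A)\,r,$$

which is (5).

For (6), we may assume $\|g(h)\|_2>0$. Put $\eta_*=\sqrt{6r}/\|g(h)\|_2$. Since $r\ge1/n$, we have $\eta_*\ge1/(4n)$.

If $\eta_*\ge1/4$, take $\eta=1/4$. The right side of (5) is then at most $2\sqrt{6r}\,\|g(h)\|_2+48r$. Otherwise take a grid value in $[\eta_*/2,\eta_*]$, which gives at most $6\sqrt{6r}\,\|g(h)\|_2$. This proves the first bound in (6). The second follows from $g=\pm1$ and $|\langle e\rangle|\le1$. ∎

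The next lemma links the stakes $g_p$ to the constant $C_p$.

**Lemma 8.** *For $1<p<\infty$ there is $b_p\in[1,4^p]$ such that, for all real $e,h$,*

$$|e|^p\le C_p^p|e-h|^p+b_p\,e\operatorname{sgn}(h)|h|^{p-1}.$$

*Proof.* Let $f(y)=|y|^p-C_p^p|y-1|^p$. Given $y_-<0<y_+$, let $Z$ be the mean-zero variable supported on these two points. The definition of $C_p$, applied to $Z-1$, gives $\mathbb Ef(Z)\le0$. Equivalently,

$$f(y_+)/y_+\le f(y_-)/y_-.$$

Set $b_p=\sup_{y>0}f(y)/y$. Then $f(y)\le b_py$ for all $y\ne0$, and also for $y=0$. Moreover,

$$1=f(1)\le b_p\le-f(-1)\le4^p.$$

For $h\ne0$, substitute $y=e/h$ and multiply by $|h|^p$. For $h=0$, use $C_p\ge1$. ∎

### A.2 Upper bounds

**Proof of Theorem 1.** Given $D$ and $D'$, the $n$ calibration scores and the test score are exchangeable. The variables $V$ make them almost surely distinct. The coverage is therefore $\lceil(n+1)\tau\rceil/(n+1)$. ∎

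**Proof of Theorem 2.** Work on the event of Lemma 7. We may assume $r\le1$, since otherwise the claims are trivial. Steps 1–3 treat a fixed level $k$. Their conclusions are immediate for $k\in\{0,n\}$.

*Step 1: quadratic bounds.* Take $g(h)=h$ and $\eta=1/4$ in (5). Then $2\langle eh\rangle-\langle h^2\rangle\le96r$. The identity $e^2=(e-h)^2+2eh-h^2$ and (2) give

$$\langle e^2\rangle\le\langle d^2\rangle+96r.\tag{7}$$

Suppose next that $d\le\zeta$. We may take $\zeta\le1$. Round it up to a multiple $\zeta'$ of $1/n$, and let $g(h)=\operatorname{sgn}(h)(|h|-\zeta')_+$. By (2),

$$e\,g(h)\ge g(h)^2,\qquad(|e|-2\zeta')_+\le|g(h)|.$$

Thus (5) with $\eta=1/4$ yields

$$\langle(|e|-2\zeta')_+^2\rangle\le\langle g(h)^2\rangle\le96r.\tag{8}$$

*Step 2: exponents in $\mathcal P$.* Let $p\in\mathcal P$, $E=\|e\|_p$ and $B=C_p\|d\|_p$. We show that

$$E\le B+64\,\epsilon^{2/(p\vee2)}.\tag{9}$$

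We may assume $E>B$ and $E>\epsilon^{2/(p\vee2)}$. Then $\|h\|_p\le E+\|d\|_p\le2E$. Lemma 8 and (6) give

$$E^p-B^p\le4^p\big(\epsilon\|g_p(h)\|_2+\epsilon^2\big).$$

If $p\le2$, Jensen's inequality gives $\|g_p(h)\|_2\le\|h\|_p^{p-1}\le2E^{p-1}$. Also $\epsilon\le E\le E^{p-1}$. Hence

$$E^{p-1}(E-B)\le E^p-B^p\le48\,\epsilon E^{p-1}.$$

If $p\ge2$, then $|h|\le1$ gives $\|g_p(h)\|_2\le(2E)^{p/2}$. Also $\epsilon\le E^{p/2}$. Since $(E-B)^{p/2}\le E^{p/2}-B^{p/2}$,

$$E^{p/2}(E-B)^{p/2}\le E^p-B^p\le8^p\epsilon E^{p/2}.$$

Both cases give (9).

*Step 3: all exponents.* For $1\le p\le n$, choose $p'\in\mathcal P$ with $p\le p'\le p+1/n$. The centering operator has norm at most 2 on $L^\infty$, so Riesz–Thorin interpolation gives

$$C_{p'}\le C_p^{p/p'}2^{1-p/p'}\le C_p+2/n.$$

Since $d\le1$, and $y^v\le y+1-v$ for $y\in[0,1]$ and $v\in(0,1]$,

$$\|d\|_{p'}\le\|d\|_p^{p/p'}\le\|d\|_p+1/n.$$

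Finally, $r\ge1/n$ and $n^{1/n}\le2$ give $r^{1/(p'\vee2)}\le2r^{1/(p\vee2)}$. Applying (9) at $p'$ and using $\|e\|_p\le\|e\|_{p'}$, we obtain

$$\|e\|_p\le C_p\|d\|_p+K_1r^{1/(p\vee2)}\tag{10}$$

with $K_1$ universal. For $p>n$ we have $r^{1/p}\ge1/2$, so (10) holds as soon as $K_1\ge2$.

*Step 4: calibration.* For $v\in[0,1]$,

$$s^\dagger(x,y,\xi)\le v\iff H_x(s(x,y))\le u_{T,\lfloor nv+V\rfloor}(x).$$

Consequently,

$$\mathcal E_\alpha(x,\xi)=e_{T,k}(x)+\tau_k-\tau,\qquad k=\lfloor n\hat t_\alpha+V\rfloor.\tag{11}$$

The index $k$ depends on neither $x$ nor $T$.

Let $G$ be the CDF of $s^\dagger(X,Y,\xi)$ given $D,D'$, and let $\hat G$ be its empirical version on $D''$. Put $r_0=r(\mathcal X,\pi)$, so that

$$r_0\le2\log(3n/\delta)/n\le2r.$$

Since $\mathbb E\lfloor nv+V\rfloor=nv$, the second bound in (6) gives $|G(v)-v|\le30\sqrt{r_0}$ on $[0,1]$.

Massart's (1990) inequality states that $\mathbb P(\|\hat G-G\|_\infty>z)\le2e^{-2nz^2}$. Thus $\|\hat G-G\|_\infty\le\sqrt{r_0}$ with probability at least $1-\delta/2$. We also have $|\hat G(\hat t_\alpha)-\tau|\le2/n$ and $|\tau_k-\hat t_\alpha|\le1/n$. Therefore, for all $\alpha$ and $V$,

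$$|\tau_k-\tau|\le34\sqrt{r_0}\le49\sqrt r.\tag{12}$$

Fix $V$ in (11). Part (a) follows from (10), (12) and the triangle inequality. Part (c) follows in the same way from (8) and $\zeta'-\zeta\le1/n$. For part (b), expand the square and use (6), (7) and (12):

$$\langle(e+\tau_k-\tau)^2\rangle\le\langle d^2\rangle+(96+2\cdot30\cdot49+49^2)\,r.$$

These bounds do not depend on $V$, so they persist after integration over $V$. ∎

**Proof of Theorem 3.** Let $\Delta'=\Delta+1/n$ and $Q_x(v)=F^*(H_x^{-1}(v)\mid x)$. This is the conditional CDF of $U_t$, and $|Q_x(v)-v|\le\Delta'$ for all $x,v$.

Let $t_0$ be the first round with $\gamma_{t_0}\ge\Delta'$. If there is none, then $\gamma_n<\Delta'$. Otherwise $\gamma_{t_0}\le5\Delta'/4$, because $\gamma_1=1/n\le\Delta'$ and $\gamma_{t+1}\le5\gamma_t/4$.

On $\{t\ge t_0\}$, apply (3) with $Q=Q_x$ and integrate over $x$. By (4), $\mathbb E_{t-1}W_{t+1}\le W_t$. The maximal inequality for nonnegative supermartingales shows that the masses after $t_0$ exceed $W_{t_0}/\delta$ with probability at most $\delta$. Hence, with probability at least $1-\delta$,

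$$\gamma_n\le\frac{5\Delta'}{4\delta}.$$

Every cutoff satisfies $|u_{t,k}(x)-\tau_k|\le\gamma_n$. It follows that

$$|s^\dagger-s'|\le\gamma_n+2/n,\qquad|e_{t,k}(x)|\le\Delta'+\gamma_n.$$

Together with (11) and (12), these prove the two finite-sample bounds.

Under (1), they imply that $\sup_{\alpha,x,\xi}|\mathcal E_\alpha|\to0$ in probability, since $\delta$ is arbitrary. The error is bounded by one, so averaging over the data and seeds proves the last claim. ∎

**Proof of Proposition 5.** Given $D$, $D'$ and the cell seeds, the calibration and test scores are exchangeable. This gives marginal validity.

Now condition on $D,D'$ only. Let $\varphi(y)$ be one of $\pm y$, $|y|^p$ with $p\in\mathcal P$, or $(|y|-2\zeta)_+^2$ with $\zeta\in\{0,1/n,\dots,1\}$. The integral

$$\int_A\varphi(e_{T(x),k}(x))\,dP_X(x)$$

is a sum of independent terms, one for each cell. Its mean is $P_X(A)\langle\varphi(e)\rangle$, and the squared ranges of the terms sum to at most $4n^{-2}$. By Hoeffding's inequality, it exceeds its mean by $z$ with probability at most $e^{-n^2z^2/2}$.

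Take a union bound over at most $n^5$ pairs $(\varphi,k)$, allotting probability $\delta\nu(A)$ to each region. With probability at least $1-\delta$, fixing the seeds raises each average $\langle\varphi(e)\rangle$ by at most $4r$. Thus (7)–(10) and the second bound in (6) persist with larger constants in their remainders.

The conformal threshold is now a grid point $\tau_k$ with $\hat G(\tau_k)\ge\tau$ and $\hat G(\tau_{k-1})\le\tau+1/n$. These inequalities again give $|\tau_k-\tau|=O(\sqrt r)$. The rest of Step 4 is unchanged. ∎

### A.3 Lower bounds

The next lemma uses the familiar device of a feature space so large that no feature value repeats; see, for example, Barber (2020).

**Lemma 9.** *Let $\mu_+$ and $\mu_-$ be finitely supported laws on CDFs with the same mean CDF. Let $\varphi\ge0$ be continuous on $[-1,1]$, and put*

$$I=\inf_q\frac12\sum_\pm\int\varphi(F(q)-\tau)\,\mu_\pm(dF).$$

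*For every $N$, every threshold rule and every $\lambda>0$, there is a distribution with $\mathbb E\varphi(\mathcal E_\alpha(X,\xi))\ge I-\lambda$ and with the following property. For one of the two signs, the law of $F^*(\cdot\mid X)$ is supported on the support of $\mu_\pm$ and is within $\lambda$ of $\mu_\pm$ in total variation.*

*Proof.* Let $X$ be uniform on $\{1,\dots,J\}$. Draw a fair sign, and then draw the CDFs $F^*(\cdot\mid x)$ independently from the corresponding $\mu_\pm$.

With probability at least $1-(N+1)^2/J$, the sample features and the test feature are all distinct. Given such features, the observed scores are i.i.d. from the common mean CDF. They are independent of the pair formed by the sign and the CDF at the test point. The expected loss, averaged over the construction, is therefore at least $(1-(N+1)^2/J)I$.

As $J\to\infty$, the empirical law of the $J$ CDFs converges in probability to the chosen $\mu_\pm$. Since $\varphi$ is bounded, for large $J$ some realization has both required properties. ∎

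**Proof of Theorem 4.** For $s\in[0,1]$ and $|z|\le a$, put

$$\psi(s)=\min\{1,\ s/a,\ (1-s)/a\},\qquad F_z(s)=s+z\psi(s).$$

Each $F_z$ is a continuous CDF on $[0,1]$, and $\|F_z-F_{z'}\|_\infty=|z-z'|$. For every even convex $\varphi$ and every $q$,

$$\varphi(F_z(q)-\tau)+\varphi(F_{-z}(q)-\tau)\ge2\varphi(z).\tag{13}$$

To see this, clip $q$ to $[0,1]$. The left side is at least $2\max\{\varphi(q-\tau),\varphi(z\psi(q))\}$. Either $\psi(q)=1$, or $|q-\tau|\ge a\ge|z|$. Both cases give (13).

*(a)* By the definition of $C_p$, there are a finite-valued mean-zero variable $Z$ and a number $b$ with $\|Z\|_p>c\|Z-b\|_p$. Rescale both in proportion to $\varepsilon$ so that

$$\|Z-b\|_p<\varepsilon,\qquad\|Z\|_p>c\varepsilon.$$

For small $\varepsilon$, we have $|Z|,|b|\le a$. Take the model $\{F_b,F_{-b}\}$, constant in $x$, and let $\mu_\pm$ be the law of $F_{\pm Z}$. Both laws have mean $F_0$.

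With $\varphi(y)=|y|^p$, inequality (13) gives $I\ge\|Z\|_p^p>(c\varepsilon)^p$. Under $\mu_\pm$, the Kolmogorov distance to $F_{\pm b}$ is $|Z-b|$. Lemma 9 with small $\lambda$ proves the first claim.

For the second claim, fix $0<c<2$. Take $Z$ to be a centered Bernoulli$(\omega)$ variable and $b=1/2-\omega$, with $0<\omega<1-c/2$. Rescale both so that $|Z|,|b|\le a$. Then $\zeta=\max|Z-b|$ satisfies $\max|Z|>c\zeta$.

Apply the same argument with $\varphi(y)=(|y|-c\zeta)_+^2$. One model has $d_\theta\le\zeta$ everywhere. Yet the expected loss is at least $\mathbb E\varphi(Z)/2>0$, whatever $N$ is.

*(b)* Give each of the features $1,\dots,M$ mass $\omega$, and put the remaining mass on $0$. For $\theta\in\{-1,1\}^M$, let $F(\cdot\mid i,\theta)=F_{\theta_iz}$ for $1\le i\le M$, and use $F_0$ elsewhere. We will choose

$$0<z\le a/2,\qquad\omega z^2=\frac a{32N}.$$

The densities of $F_z$ and $F_{-z}$ are at least $1/2$ on $[0,1]$. They differ by $2z/a$ on a set of length $2a$ and agree elsewhere. Bounding KL by chi-square gives $\mathrm{KL}(F_z\|F_{-z})\le16z^2/a$.

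Hence two sample laws whose parameters differ in one coordinate have KL divergence at most $1/2$. By Pinsker's inequality they have common mass at least $1/2$. Integrate (13) against this common part, sum over the coordinates and average over $\theta$. This is Assouad's argument, and it gives

$$\max_\theta\mathcal R_p^p\ge M\omega z^p/2.$$

For $p\le2$, take $\omega=1/M$ and $z^2=aM/(32N)$. For $p>2$, take $z=a/2$ and $\omega=1/(8aN)$. Both choices are admissible because $M\le8aN$. Since $a\le1/4$, both give the stated bound.

*(c)* Let $Q_{v,v'}$ be the piecewise linear CDF through $(0,0)$, $(1,\tau+v)$, $(2,\tau+v')$ and $(3,1)$. Put $\omega=\varepsilon/a$, and define two laws:

- $\mu_+$ gives mass $1-\omega$ to $Q_{0,0}$ and mass $\omega$ to $Q_{0,a}$;
- $\mu_-$ gives mass $1-\omega$ to $Q_{\varepsilon,\varepsilon}$ and mass $\omega$ to $Q_{\varepsilon-a,\varepsilon}$.

Both have mean $Q_{0,\varepsilon}$. The cutoff $1$ is exact on the support of $\mu_+$, and the cutoff $2$ has error $\varepsilon$ on the support of $\mu_-$.

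Every $q\ge3/2$ has error at least $a/2$ under $Q_{0,a}$. Every $q<3/2$ has error at least $a/2-\varepsilon\ge a/4$ under $Q_{\varepsilon-a,\varepsilon}$. In addition, no $q$ is exact under both $Q_{0,0}$ and $Q_{\varepsilon,\varepsilon}$. By continuity on $[0,3]$, for $\varphi(y)=|y|^p$ we therefore have

$$I>\frac\omega2\Big(\frac a4\Big)^p.$$

Lemma 9 completes the proof. ∎
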